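# A SHORT PROOF OF THE CONVERSE GALE-KLEE-ROCKAFELLAR THEOREM: COVERING A CONVEX SET BY POLYTOPES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $C$ be a convex subset of a Euclidean space and let $x_0\in C$. Ernst proved that $C$ is polyhedral at $x_0$ exactly when all real-valued convex functions on $C$ are upper semi-continuous at $x_0$, and, for $F_\sigma$ sets $C$, exactly when all closed convex functions on $C$ are continuous at $x_0$. We give a short proof of both statements. It avoids the Mirkil-Klee projection theorem and uses only Zorn's lemma and three textbook facts of convexity.

*2020 Mathematics Subject Classification.* Primary 52A20; Secondary 52A41, 52B99.

*Key words and phrases.* Convex functions, closed functions, polyhedral points, hemispaces, Gale-Klee-Rockafellar theorem.

## 1. INTRODUCTION

A convex function on a subset of a Euclidean space can be discontinuous only on the relative boundary of its domain. What happens there depends on the shape of the domain. The classical positive result is due to Gale, Klee and Rockafellar ([4, Theorem 2]; see also [13, Theorem 10.2]).

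**GKR Theorem.** *If a convex set $C$ is polyhedral at $x_0\in C$, then all convex functions $f:C\to\mathbb R$ are upper semi-continuous at $x_0$, and the closed ones are continuous at $x_0$.*

Partial converses for closed sets $C$ appear in [4] and in the work of Howe [7], who obtained a discontinuous closed convex function at any point where $C$ is not locally a cone. Goossens [5] found such a function at the apex of a circular cone. The full converse was established by Ernst [2, Theorem 2.4].

**Ernst's Theorem.** *If a convex set $C$ is not polyhedral at $x_0\in C$, then some convex function $f:C\to\mathbb R$ fails to be upper semi-continuous at $x_0$. If $C$ is an $F_\sigma$ set, $f$ can be chosen closed.*

The proof in [2] is the only one we know for arbitrary convex domains; the later extension to Banach spaces [3] concerns closed domains. That proof first passes to the cone spanned by $C$ at $x_0$, by a result of Klee. It then invokes the theorem of Mirkil and Klee that a non-polyhedral convex cone has a non-closed two-dimensional projection ([12], [10, Theorem 4.11]). From this projection it extracts a sequence of linear functionals, and from these a convex set whose gauge is the desired function. For the $F_\sigma$ statement it adapts a further argument from [10].

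This note replaces these steps by one observation (Theorem 2.2). If $C$ is not polyhedral at $x_0$, then $C$ is covered by an increasing sequence of polytopes, none of which contains a neighborhood of $x_0$ in $C$. A weighted supremum of the distances to these polytopes is finite on $C$ and unbounded near $x_0$. To find the polytopes, we enlarge $C$ as far as possible without allowing finitely many of its points to span a polytope containing such a neighborhood. The enlarged set is convex and has a convex complement, so it is the convex hull of a sequence.

Several ideas come from earlier work. From [2] we keep the plan of finding countably many constraints of which each point of $C$ violates only finitely many, and the device of adding a closed convex function with domain $C$. The maximality argument is modeled on the proof of the Kakutani-Stone separation theorem (see [8]). Convex sets with convex complement are known as hemispaces. Lemma 2.3 is an easy consequence of their known lexicographic structure [11], which goes back to the semispaces of Hammer [6] and Klee [9]; we prove it directly. Hemispaces also occur in a different characterization of closed polyhedral sets, due to Banakh and Hetman [1]. None of the results cited so far is assumed below.

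**1.1. Definitions and notation.** Throughout, $X$ is a finite-dimensional Euclidean space. We write $\overline A$ for the closure of $A\subset X$, $\operatorname{conv}A$ for its convex hull, and $d(x,A)$ for the distance from $x$ to $A$. An $F_\sigma$ set is a countable union of closed sets.

A *polyhedron* is an intersection of finitely many closed half-spaces, and a *polytope* is the convex hull of a finite set. A convex set $C$ is *polyhedral at* $x_0\in C$ if
$$C\cap U=B\cap U$$
for some polyhedron $B$ and some neighborhood $U$ of $x_0$. (This is Klee's notion. The right-hand side is misprinted in [2].)

A function $f:C\to\mathbb R$ is *closed* if its epigraph is closed in $X\times\mathbb R$. Equivalently, its extension by $+\infty$ outside $C$ is lower semi-continuous on $X$.

Besides Zorn's lemma, we use the following facts.

**(A)** The polytopes are exactly the bounded polyhedra [13, Theorem 19.1].

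**(B)** For two disjoint non-empty convex subsets of a finite-dimensional affine space, some non-constant affine function is $\le0$ on the first and $\ge0$ on the second. For a non-empty closed convex set and a point outside it, some affine function is $\le 0$ on the set and $>0$ at the point [13, Theorem 11.3 and Corollary 11.4.2].

**(C)** In finite dimension, the convex hull of a compact set is compact [13, Theorem 17.2].

## 2. POLYTOPE COVERINGS AND THE CONTINUITY OF CONVEX FUNCTIONS

In this section $C\subset X$ is convex and $x_0\in C$. We begin by showing how a covering by polytopes produces the required functions.

**Proposition 2.1.** *Suppose that there are non-empty polytopes $P_1\subset P_2\subset\cdots$ in $X$ such that*
$$C\subset\bigcup_{n\ge1}P_n\qquad\text{and}\qquad x_0\in\overline{C\setminus P_n}\quad\text{for all } n\ge 1.\tag{2.1}$$

*i) There is a convex function $f:C\to\mathbb R$ which is unbounded above on every neighborhood of $x_0$ in $C$.*

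*ii) If $C$ is an $F_\sigma$ set, then $f$ can be chosen closed.*

*Proof of Proposition 2.1.* *i)* Choose $x_n\in C\setminus P_n$ with $\|x_n-x_0\|<1/n$, and put
$$\varphi(x)=\sup_{n\ge1}\ n\,\frac{d(x,P_n)}{d(x_n,P_n)},\qquad x\in X.$$
As a supremum of continuous convex functions, $\varphi:X\to[0,+\infty]$ is convex and lower semi-continuous. It is finite on $C$, because each point of $C$ lies in all but finitely many $P_n$. Since $\varphi(x_n)\ge n$, we can take $f=\varphi|_C$.

*ii)* It suffices to find a lower semi-continuous convex function $g:X\to[0,+\infty]$ which is finite exactly on $C$. Indeed, $f=(\varphi+g)|_C$ is then closed and convex, and $f(x_n)\ge n$.

Write $C$ as a union of non-empty compact sets $A_n$, $n\ge1$. Choose $\varepsilon_n>0$ so that $S_n=\varepsilon_n(A_n\times\{1\})$ lies in the ball of radius $1/n$ about the origin of $X\times\mathbb R$. Then $\{0\}\cup\bigcup_nS_n$ is compact, and by (C) so is its convex hull $D$. The gauge
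$$\mu(z)=\inf\{t>0:z\in tD\}\in[0,+\infty]$$
is convex. It is lower semi-continuous because $\{\mu\le t\}=tD$ for $t>0$. Set $g(x)=\mu(x,1)$.

If $x\in A_n$, then $g(x)\le1/\varepsilon_n$. Conversely, $D$ lies in the convex cone $\{(ty,t):y\in C,\ t\ge0\}$. If $g(x)<+\infty$, then $(x,1)$ belongs to this cone, so $x\in C$. $\square$

The geometric content of the converse GKR theorem is that such a covering exists at every non-polyhedral point. The polytopes must be allowed to leave $C$: a closed disk, for instance, is not a countable union of polytopes.

**Theorem 2.2.** *If $C$ is not polyhedral at $x_0$, then there are non-empty polytopes $P_1\subset P_2\subset\cdots$ in $X$ satisfying (2.1).*

We need one fact about hemispaces.

**Lemma 2.3.** *Let $M$ be a finite-dimensional affine space and let $H\subset M$. If $H$ and $M\setminus H$ are both convex, then $H$ is the convex hull of a countable set.*

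*Proof of Lemma 2.3.* Fix affine coordinates on $M$. An open convex subset of $M$ is the convex hull of its rational points, since each of its points lies in a box with rational vertices contained in the set. This settles the cases $H=\emptyset$ and $H=M$, and with them the case $\dim M=0$.

In the remaining case we use induction on $\dim M$. By (B), there is a non-constant affine function $a$ with $a\le0$ on $H$ and $a\ge0$ on $M\setminus H$. Thus
$$H=\{a<0\}\cup\big(H\cap\{a=0\}\big).$$
The first set on the right is open and convex. The induction hypothesis applies to the second, in the hyperplane $\{a=0\}$. Each is therefore the convex hull of a countable set, and the convex set $H$ is the convex hull of the union of these two countable sets. $\square$

*Proof of Theorem 2.2.* Call a set $A\subset X$ *thin* if
$$x_0\in\overline{C\setminus\operatorname{conv}F}\qquad\text{for every finite }F\subset A.$$
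The set $C$ is thin. Otherwise $C\cap U\subset\operatorname{conv}F\subset C$ for some finite $F$ and some neighborhood $U$ of $x_0$, and (A) would make $C$ polyhedral at $x_0$. Thinness depends only on finite subsets, so the union of a chain of thin sets is thin. By Zorn's lemma, $C$ is contained in a maximal thin set $H$.

*The set $H$ is convex.* Every finite subset of $\operatorname{conv}H$ lies in the convex hull of a finite subset of $H$. Hence $\operatorname{conv}H$ is thin, and it equals $H$ by maximality.

*The set $X\setminus H$ is convex.* Suppose that $p,q\notin H$ and that some $z\in[p,q]$ belongs to $H$. Neither $H\cup\{p\}$ nor $H\cup\{q\}$ is thin. So there are a finite set $F\subset H$, which we may enlarge to contain $z$, and a neighborhood $U$ of $x_0$ such that
$$C\cap U\subset\operatorname{conv}(F\cup\{p\})\cap\operatorname{conv}(F\cup\{q\}).\tag{2.2}$$
As $H$ is thin, some $x\in C\cap U$ lies outside $\operatorname{conv}F$. By (B), there is an affine function $a$ with $a\le0$ on $F$ and $a(x)>0$. Now (2.2) forces $a(p)>0$ and $a(q)>0$. Hence $a(z)>0$, which contradicts $z\in F$.

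By Lemma 2.3, $H=\operatorname{conv}\{h_1,h_2,\dots\}$ for some sequence $(h_n)$ in $H$. The polytopes $P_n=\operatorname{conv}\{h_1,\dots,h_n\}$ increase, and their union is $H\supset C$. Since $H$ is thin, $x_0\in\overline{C\setminus P_n}$ for every $n$. $\square$

We can now prove the main result of [2]. For completeness, we include the standard argument for its direct half, the GKR theorem.

**Theorem 2.4.** *Let $C$ be a convex subset of a Euclidean space $X$, and let $x_0\in C$. The following are equivalent:*

*i) $C$ is polyhedral at $x_0$;*

*ii) every convex function $f:C\to\mathbb R$ is upper semi-continuous at $x_0$.*

*If $C$ is an $F_\sigma$ set, they are also equivalent to:*

*iii) every closed convex function $f:C\to\mathbb R$ is continuous at $x_0$.*

*Proof of Theorem 2.4.* If *i)* fails, Theorem 2.2 and Proposition 2.1 give a convex function on $C$ which is unbounded above near $x_0$, and which is closed when $C$ is $F_\sigma$. So *ii)* fails, and so does *iii)* in the $F_\sigma$ case.

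Assume *i)*, and translate so that $x_0=0$. The intersection $P$ of $C$ with a small closed cube centered at $0$ is a bounded polyhedron, say
$$P=\{x\in X:u_j\cdot x\le b_j,\ j=1,\dots,m\},$$
where $b_j\ge0$ because $0\in P$. By (A), $P$ is a polytope, so a convex function $f:C\to\mathbb R$ is bounded above on $P$ by some number $\beta$.

Fix $t\in(0,1)$. Every $x\in C$ close enough to $0$ satisfies $u_j\cdot x\le tb_j$ for all $j$. This holds by continuity when $b_j>0$, and because $x\in P$ when $b_j=0$. For such $x$ we have $x/t\in P$, whence
$$f(x)\le(1-t)f(0)+tf(x/t)\le(1-t)f(0)+t\beta.$$
Taking the upper limit as $x\to0$ in $C$, and then letting $t\to0$, we obtain *ii)*. Closed functions are lower semi-continuous, so *iii)* follows as well. $\square$
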